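\documentclass[12pt]{article}

\usepackage{geometry}
\usepackage[utf8]{inputenc}
\usepackage{amssymb,amsmath,amsthm}
\usepackage{enumerate}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}

\newcounter{claim}
\renewcommand{\theclaim}{\Alph{claim}}
\newenvironment{claim}{\refstepcounter{claim}%
\par\medskip\par\noindent{\it Claim~\theclaim.~}\rm}{\par\smallskip\par}
\newenvironment{subproof}{\par\noindent{\sl Proof of Claim~\theclaim.~}}%
{$\,\triangleleft$\par\medskip\par}

\DeclareMathOperator{\cor}{\mathsf{CR}}
\newcommand{\dcor}{\mathsf{D\mbox{-}CR}}
\DeclareMathOperator{\wl}{\mathsf{WL}}
\DeclareMathOperator{\rk}{rk}
\DeclareMathOperator{\df}{df}
\DeclareMathOperator{\cl}{cl}
\newcommand{\M}{\mathcal{M}}

\title{On the Limits of the Reconstructional\\ Color Refinement: Spanning Trees and Rigidity}
\author{Claude}
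\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
Arvind, Köbler, and Verbitsky proved that the color refinement invariants of the vertex-deleted subgraphs of a graph determine whether it is connected, that is, whether it has a spanning tree. We show that they do not determine whether it has two edge-disjoint spanning trees. For $n$-vertex graphs, this remains true when the invariants are supplied for all subgraphs obtained by deleting up to $n/50-2$ vertices. More generally, every matroidal family of graphs defines a notion of rigidity, and the family of cycles defines connectedness. We prove that connectedness is the only one of these notions that implies connectedness and is determined by the color refinement deck. Each of the others that implies connectedness, including generic rigidity in $\mathbb{R}^d$ for $d\ge2$, remains undetermined with up to $\varepsilon n$ deletions, where $\varepsilon>0$ depends on the family.
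\end{abstract}

\section{Introduction}

The \emph{deck} of a graph $G$ is the multiset of the isomorphism types of its vertex-deleted subgraphs $G\setminus v$. Suppose that each subgraph is known only through the invariant $\cor(G\setminus v)$ computed by color refinement (see Section~\ref{s:prel} for definitions). The resulting multiset $\dcor(G)$ is the \emph{CR-deck} of $G$. Color refinement cannot in general tell whether a graph is connected. It becomes able to do so when it is run on the deck.

\begin{theorem}[Arvind, Köbler, Verbitsky \cite{AKV}]\label{thm:akv}
The CR-deck of a graph with at least three vertices determines whether the graph is connected.
\end{theorem}

We ask how far this theorem extends to stronger forms of connectedness. To give color refinement more room, let $\dcor_j(G)$ be the multiset of the invariants $\cor(G\setminus D)$ over all $j$-element sets of vertices $D$. We write $G\approx_\ell H$ if
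$$
\dcor_j(G)=\dcor_j(H)\quad\text{for all }0\le j\le\ell.
$$
Thus, $G\approx_1H$ says that the two graphs have the same invariant $\cor$ and the same CR-deck.

Theorem~\ref{thm:akv} shows that one deleted vertex is enough to detect one spanning tree. For two spanning trees, even linearly many deleted vertices do not suffice.

\begin{theorem}\label{thm:two}
For all $\ell\ge1$ and $n\ge50\ell+58$, there are connected $n$-vertex graphs $G\approx_\ell H$ such that $G$ has two edge-disjoint spanning trees and $H$ does not.
\end{theorem}

This is a special case of a general result. Following Simões-Pereira \cite{SP}, a \emph{matroidal family} is a nonempty isomorphism-closed class $\M$ of connected graphs, called \emph{circuits}, with the following property: in every graph $G$, the edge sets of the subgraphs belonging to $\M$ are the circuits of a matroid on $E(G)$. Let $\rk(G)$ be the rank of this matroid. An $n$-vertex graph $G$ is \emph{rigid} if $\rk(G)=\rk(K_n)$. The \emph{dimension} of $\M$ is the least $d$ such that some circuit has a vertex of degree $d+1$; cf.~\cite{Gar}.

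The cycles form a family of dimension 1, whose rigid graphs are the connected graphs. The minimal graphs that cannot be split into $t$ forests form a family of dimension $t$, in which a graph with at least $2t$ vertices is rigid exactly when it has $t$ edge-disjoint spanning trees. Generic rigidity of bar-and-joint frameworks in $\mathbb{R}^d$ comes from a family of dimension $d$. Altogether, there are uncountably many matroidal families \cite{Schmidt}. Our main result covers all of them in dimension 2 and higher.

\begin{theorem}\label{thm:main}
Let $\M$ be a matroidal family of dimension $d$.
\begin{enumerate}[\bf 1.]
\item
Suppose that $d\ge2$ and some circuit $C$ has at most $d\,|V(C)|$ edges. Then there is $\varepsilon>0$ such that, whenever $1\le\ell\le\varepsilon n$, there are connected $n$-vertex graphs $G\approx_\ell H$ where $G$ is rigid and $H$ cannot be made rigid by adding fewer than $\varepsilon n/\ell$ edges.
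\item
Suppose that every circuit $C$ has more than $d\,|V(C)|$ edges. Then $\rk(G)$ is determined by $\cor(G)$. If $G$ has at least three vertices, then $\rk(G)$ is also determined by $\dcor(G)$.
\end{enumerate}
\end{theorem}

Part 2 concerns just one family in each dimension, that of the $(d,0)$-count matroids. For $d\ge2$, the effect found in Theorem~\ref{thm:akv} therefore never occurs: either color refinement recognizes rigidity without any deck, or it fails even with $\varepsilon n$ deletions. We also obtain a converse of Theorem~\ref{thm:akv}.

\begin{corollary}\label{cor:only}
Let $\M$ be a matroidal family all of whose rigid graphs are connected. The rigidity of all sufficiently large graphs is determined by their CR-decks if and only if $\M$ is the family of cycles. For every other such family, the conclusion of Part 1 of Theorem~\ref{thm:main} holds.
\end{corollary}

There are only three matroidal families of dimension 1 \cite[Theorem 5]{SP}, and dimension 0 falls under Part 2. Theorems~\ref{thm:akv} and \ref{thm:main} thus decide whether the CR-deck determines rigidity for every matroidal family but one. The case we leave open is the even-cycle family, where a graph with at least three vertices is rigid if none of its components is bipartite.

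We now relate these results to earlier work and state two complements.

\paragraph{Consequences for GNNs.}
A \emph{$k$-Reconstruction GNN} \cite{CMR} applies a message-passing network to every $k$-vertex induced subgraph and aggregates the results. Such a network is no stronger than color refinement \cite{Morris}, so the output on an $n$-vertex graph $G$ depends only on $\dcor_{n-k}(G)$. Connectedness is recognizable with $k=n-1$ \cite{AKV}. Theorem~\ref{thm:two} immediately gives the following.

\begin{corollary}
If $0.98\,n+2\le k<n$, then no $k$-Reconstruction GNN recognizes the $n$-vertex graphs that have two edge-disjoint spanning trees.
\end{corollary}

Our proofs also apply when the selected vertices are individualized instead of being deleted. The closest earlier limitation concerning connectivity is due to Zhang, Luo, Wang, and He \cite[Proposition C.16]{ZLWH}. They show that the invariant of the single subgraph associated with a vertex $v$ does not reveal whether $v$ is a cut vertex. Our results concern properties of the whole graph, with the entire deck available.

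\paragraph{Graph reconstruction.}
Let $\tau(G)$ be the maximum number of edge-disjoint spanning trees in $G$. This parameter can be read off the Tutte polynomial and is therefore reconstructible from the ordinary deck \cite{Tutte79}. If $G$ has edge connectivity $2t$, then $t\le\tau(G)\le2t$ by the theorem of Nash-Williams and Tutte \cite{NW,Tutte61}. The CR-deck cannot even tell the two extremes apart.

\begin{theorem}\label{thm:gap}
For every $t\ge1$, there are graphs $G\approx_1H$, both of edge connectivity $2t$, with $\tau(G)=2t$ and $\tau(H)=t$.
\end{theorem}

\paragraph{Isomorphism invariants of graphs.}
The invariant $\wl(G)$ computed by the two-dimensional Weisfeiler-Leman algorithm determines $\dcor(G)$. As noted in \cite{AKV}, Theorem~\ref{thm:akv} hence strengthens the fact that $\wl(G)$ determines connectedness. This fact extends to any number of spanning trees, although its strengthening does not.

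\begin{theorem}\label{thm:wl}
The parameter $\tau(G)$ is determined by $\wl(G)$.
\end{theorem}

It was known that color refinement does not simulate $\wl$ with one individualized vertex \cite{RS,ZFDHW}, or with any fixed number of them \cite{Qian}. Theorems~\ref{thm:two} and \ref{thm:wl} give a separation by a classical graph property that persists for linearly many vertices.

Like the constructions in \cite{Qian,ZFDHW}, ours uses the idea of Cai, Fürer, and Immerman \cite{CFI} of a twist that can be moved away from the selected vertices. The new ingredient is Lemma~\ref{lem:switch}. Using only the matroid axioms and symmetry, it turns a circuit into a switch whose state matters for rigidity but is invisible to color refinement.

\section{Color refinement}\label{s:prel}

Graphs are finite and simple, unless we speak of multigraphs, which may have parallel edges but no loops. We write $K_Z$ for the complete graph on a set $Z$, and $e(W)$ for the number of edges with both ends in a set $W$.

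Color refinement starts with a constant coloring $\chi^0$, the same for all graphs. The color $\chi^{i+1}(x)$ is the multiset of the colors $\chi^i(y)$ of the neighbors $y$ of $x$. The final color of $x$ is the sequence $(\chi^0(x),\chi^1(x),\ldots)$, and $\cor(G)$ is the multiset of the final colors.

A partition of the vertex set into \emph{cells} is \emph{equitable} if, for any cells $X$ and $Y$, all vertices of $X$ send the same number of edges to $Y$. These numbers and the cell sizes are the \emph{parameters} of the partition. We use two standard facts. The final color classes form an equitable partition whose parameters are determined by $\cor(G)$. Conversely, if $G$ and $H$ have equitable partitions with the same parameters, then $\cor(G)=\cor(H)$, because corresponding cells receive the same color in every round.

The positive results rely on the following version of the averaging argument that is used to reduce linear programs by color refinement \cite{GKMS}.

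\begin{lemma}\label{lem:average}
Fix an equitable partition of a multigraph and a set of vertices $W$. For $0\le\theta<1$, let $W_\theta$ be the union of the cells $X$ with $|W\cap X|>\theta|X|$. Then
$$
|W|=\int_0^1|W_\theta|\,d\theta\qquad\text{and}\qquad e(W)\le\int_0^1e(W_\theta)\,d\theta.
$$
\end{lemma}

\begin{proof}
Let $f(X)=|W\cap X|/|X|$. The cell $X$ lies in $W_\theta$ exactly when $\theta<f(X)$, which gives the equality. Consider the edges between two cells $X$ and $Y$, possibly equal. They are spread evenly over the vertices of $X$, and also over those of $Y$. The fraction of them lying inside $W$ is thus at most $\min\{f(X),f(Y)\}$. This is the measure of the set of $\theta$ for which they all lie inside~$W_\theta$.
\end{proof}

\section{Useful lemmas}\label{s:lemmas}

Fix a matroidal family of dimension $d$. Choose a circuit with a vertex of degree $d+1$, and let $h+1$ be its number of vertices. Note that $h>d$.

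The \emph{deficiency} $\df(G)=\rk(K_{V(G)})-\rk(G)$ is the least number of new edges that make $G$ rigid. The \emph{closure} $\cl(G)$ is the graph on $V(G)$ formed by all pairs $uv$ with $\rk(G+uv)=\rk(G)$. It has the same rank as $G$, contains the closure of each of its subgraphs, and is preserved by the automorphisms of $G$. It is complete exactly when $G$ is rigid.

Our first lemma collects known facts; see Kalai \cite{Kalai} and Garamvölgyi \cite[Section 2.1]{Gar}. We include the short proof.

\begin{lemma}\label{lem:basic}
For $n\ge h$, we have $\rk(K_{n+1})=\rk(K_n)+d$. Moreover, the following holds for every graph $G$ with at least $h$ vertices.
\begin{enumerate}[\bf 1.]
\item
If $G'$ arises from $G$ by adding $p$ vertices and $q$ edges, then $\df(G')\ge\df(G)+dp-q$.
\item
If $G'$ arises from $G$ by adding a vertex of degree at least $d$, then $\df(G')\le\df(G)$, with equality if the degree is exactly $d$.
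\item
If $V(G)\cap V(G')$ has at least $h$ vertices and is a clique in both $G$ and $G'$, then $\df(G\cup G')=\df(G)+\df(G')$.
\end{enumerate}
\end{lemma}

\begin{proof}
A vertex of degree at most $d$ lies in no circuit. Hence, adding a vertex of degree $d$ raises the rank by $d$. If such a vertex $v$ is added to $K_n$ with $n\ge h$, then any further edge at $v$ completes a copy of the chosen circuit. This proves the formula for $\rk(K_{n+1})$, and Parts 1 and 2 follow.

In Part 3, submodularity gives $\rk(G\cup G')\le\rk(G)+\rk(G')-\rk(K_{V(G)\cap V(G')})$. Since $\rk(K_n)$ is an affine function of $n\ge h$, we get $\df(G\cup G')\ge\df(G)+\df(G')$. Conversely, $\df(G)+\df(G')$ new edges make both graphs rigid. The closure of their union then contains $K_{V(G)}\cup K_{V(G')}$, which is rigid by Part~2.
\end{proof}

Fix a set $Z=Z_0\cup\{z_1,\ldots,z_d\}$ of $h+d$ vertices, where $|Z_0|=h$. In a graph $G$ containing $K_Z$, call a vertex \emph{anchored} if it belongs to $Z$ or is adjacent to all of $Z$ in $\cl(G)$.

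\begin{lemma}\label{lem:anchor}
Let $G$ contain $K_Z$. A vertex that has $d$ anchored neighbors in $\cl(G)$ is anchored. The graph $G$ is rigid if and only if all its vertices are anchored.
\end{lemma}

\begin{proof}
By Part 2 of Lemma~\ref{lem:basic}, the anchored vertices induce a rigid subgraph of $\cl(G)$. This subgraph stays rigid if we add a vertex with $d$ anchored neighbors. Every rigid induced subgraph of $\cl(G)$ is complete, and both statements follow.
\end{proof}

For the rest of this section, suppose that $d\ge2$ and that $C$ is a circuit with $c$ vertices and at most $dc$ edges. We take $C$ disjoint from $Z$.

Since $\rk(C)=|E(C)|-1<dc$, the graph $K_Z\cup C$ has positive deficiency. It becomes rigid once all edges between $V(C)$ and $Z_0$ are added. Add these edges one at a time. Each lowers the deficiency by at most 1, so at some point we have a graph $Q$ with
$$
\df(Q)=1.
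$$
Note that $z_1,\ldots,z_d$ have no neighbors in $V(C)$ in this graph.

\begin{lemma}\label{lem:handle}
There is a vertex $a$ of $C$ with the following property. Let $G$ be any graph with $K_Z\subseteq G$ and $Q\subseteq\cl(G)$. If $a$ is adjacent in $\cl(G)$ to an anchored vertex $y\notin V(C)\cup Z_0$, then all vertices of $C$ are anchored in $G$.
\end{lemma}

\begin{proof}
Adding all edges between $V(C)$ and $\{z_1,\ldots,z_d\}$ makes $Q$ rigid. Hence one of these edges, say $az_j$, is not in $\cl(Q)$, and $Q+az_j$ is rigid. Let $Q^*$ be the subgraph of $Q+az_j$ induced by $V(C)\cup Z_0\cup\{z_j\}$. Since $Q+az_j=Q^*\cup K_Z$, the graph $Q^*$ is rigid by Part 3 of Lemma~\ref{lem:basic}.

Given $G$ and $y$, the closure $\cl(G)$ contains the copy of $Q^*$ in which $y$ replaces $z_j$. It therefore contains all edges between $V(C)$ and $Z_0$, and Lemma~\ref{lem:anchor} applies.
\end{proof}

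Let $Q'$ be a second copy of $Q$, in which $Z$ is kept and each vertex $v$ of $C$ is replaced by a new vertex $v'$. Denote the new copy of $C$ by $C'$, and fix a neighbor $b$ of $a$ in $C$. We define two graphs on the same vertex set.
\begin{itemize}
\item
The \emph{inactive switch} $S^0$ is $Q\cup Q'$ together with a new vertex $s$, which is adjacent to $a$, $a'$, $z_1$, and $d-2$ vertices of $Z_0$.
\item
The \emph{active switch} $S^1$ is obtained from $S^0$ by replacing the edges $ab$ and $a'b'$ with $ab'$ and $a'b$.
\end{itemize}
The vertex $s$ has degree $d+1$, and $d-1$ of its neighbors are in $Z$. We call $V(C)\cup V(C')$ the \emph{interior} of the switch, and the sets $\{v,v'\}$ its \emph{pairs}. The pairs and the remaining singletons form an equitable partition of both $S^0$ and $S^1$, with the same parameters.

\begin{lemma}\label{lem:switch}
\hfill
\begin{enumerate}[\bf 1.]
\item
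$\df(S^0)\ge1$.
\item
If $s$ is anchored in a graph containing $S^0$, then so are all vertices of $S^0$.
\item
$S^1$ is rigid.
\end{enumerate}
\end{lemma}

\begin{proof}
\textit{1.} We have $\df(Q\cup Q')=2$ by Part 3 of Lemma~\ref{lem:basic}. The graph $S^0$ has one more vertex and $d+1$ more edges, so Part 1 of that lemma applies.

\textit{2.} Apply Lemma~\ref{lem:handle} to $Q$ and to $Q'$, with $y=s$.

\textit{3.} We first show that $ab'$ is not an edge of $\cl(Q\cup Q')$. The graph $F=Q\cup K_{Z\cup V(C')}$ contains $Q\cup Q'$, and $\df(F)=1$ by Part 3 of Lemma~\ref{lem:basic}. All vertices of $C'$ are anchored in $F$. If $ab'$ were in $\cl(F)$, then Lemma~\ref{lem:handle} with $y=b'$ would show that all vertices of $C$ are anchored too. Then $F$ would be rigid, a contradiction.

Let $T=S^1\setminus s$. This graph contains $C-ab$ and $C'-a'b'$. As $C$ and $C'$ are circuits, $\cl(T)$ contains $ab$ and $a'b'$, and hence all of $Q\cup Q'$. It also contains $ab'$. Consequently,
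$$
\df(T)\le\df(Q\cup Q')-1=1.
$$
The graph $T^+=S^1-sz_1$ arises from $T$ by adding a vertex of degree $d$, so $\df(T^+)\le1$. If $sz_1$ is not in $\cl(T^+)$, then $S^1$ is rigid.

Suppose that $sz_1$ is in $\cl(T^+)$. Every permutation of $z_1,\ldots,z_d$ is an automorphism of $T^+$, so all the edges $sz_1,\ldots,sz_d$ are in $\cl(T^+)$. Thus $s$ is anchored in $S^1$. Since $Q\cup Q'\subseteq\cl(S^1)$, Lemma~\ref{lem:handle} with $y=s$ shows that the whole interior is anchored. Again, $S^1$ is rigid.
\end{proof}

\section{Proof of Theorem \ref{thm:main}}

\subsection*{Part 1}

Let $L=\ell+1$. We construct graphs $X_0,X_1,\ldots,X_L$ on a common vertex set. Each of them consists of the following.
\begin{itemize}
\item
The clique $K_Z$.
\item
\emph{Track vertices} $p_{j,x}$ for $0\le j\le L$ and $x\in\mathbb{Z}_2$. Each is adjacent to $z_1,\ldots,z_{d-1}$. The two vertices $p_{0,0}$ and $p_{L,1}$ are also adjacent to $z_d$.
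\item
A switch $S_\sigma$ for every triple $\sigma=(j,x,y)$ with $1\le j\le L$ and $x,y\in\mathbb{Z}_2$. Different switches share only $Z$. The copy of $s$ in $S_\sigma$ is denoted by $s_\sigma$.
\item
A \emph{connector} $m_\sigma$ for every such triple. It is adjacent to $z_1,\ldots,z_{d-2}$, to $s_\sigma$, and to the two \emph{ends} of $\sigma$, which are $p_{j-1,x}$ and $p_{j,y}$.
\end{itemize}
The graphs differ only in the states of the switches. In $X_i$, a switch $S_{(j,x,y)}$ with $j\ne i$ is active exactly when $x=y$, and a switch $S_{(i,x,y)}$ is active exactly when $x\ne y$. The active switches thus link the track vertices into two tracks. These run in parallel in $X_0$ and cross once in each of the other graphs.

All the graphs $X_i$ are connected, and their number of vertices is
\begin{equation}\label{eq:size}
h+d+2+(8c+10)(\ell+1).
\end{equation}

\begin{claim}\label{cl:rigid}
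$X_0$ is rigid.
\end{claim}

\begin{subproof}
We use Lemma~\ref{lem:anchor} repeatedly. Let $S_\sigma$ be active. All its vertices are anchored by Part 3 of Lemma~\ref{lem:switch}. If one end of $\sigma$ is anchored, then $m_\sigma$ has $d$ anchored neighbors and is anchored. The other end then has $d$ anchored neighbors as well. Starting from $p_{0,0}$, we see that all vertices $p_{j,0}$ are anchored. Starting from $p_{L,1}$, we see the same for all $p_{j,1}$.

Now let $S_\sigma$ be inactive. Both ends of $\sigma$ are anchored, and hence so is $m_\sigma$. Together with its $d-1$ neighbors in $Z$, this anchors $s_\sigma$. The interior of $S_\sigma$ is then anchored by Part 2 of Lemma~\ref{lem:switch}.
\end{subproof}

\begin{claim}\label{cl:flexible}
$\df(X_L)\ge1$.
\end{claim}

\begin{subproof}
In $X_L$, the vertices $p_{0,0}$ and $p_{L,1}$ lie on the same track. The other track is $P=\{p_{0,1},\ldots,p_{L-1,1},p_{L,0}\}$. Let $M$ consist of the connectors of the $L$ active switches along $P$ and the connectors of all $2L$ inactive switches. Let $Y$ consist of all vertices except those in $P\cup M$ and those in $V(S_\sigma)\setminus Z$ for the inactive switches $S_\sigma$.

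Let $F$ be the union of $K_Y$ and the inactive switches. By Part 3 of Lemma~\ref{lem:basic} and Part 1 of Lemma~\ref{lem:switch}, we have $\df(F)\ge2L$. The graph $X_L\cup K_Y$ arises from $F$ by adding the $4L+1$ vertices of $P\cup M$ and the edges incident with them. Each connector has degree $d+1$, and each vertex of $P$ has $d-1$ neighbors outside $M$. So the number of these edges is
$$
3L(d+1)+(L+1)(d-1)=d(4L+1)+2L-1.
$$
Part 1 of Lemma~\ref{lem:basic} gives $\df(X_L)\ge\df(X_L\cup K_Y)\ge2L-(2L-1)=1$.
\end{subproof}

For $1\le j\le L$, let $U_j$ be the union of the interiors of the four switches $S_{(j,x,y)}$. The sets $U_1,\ldots,U_L$ are pairwise disjoint.

\begin{claim}\label{cl:move}
For $1\le i\le L$, there is an isomorphism $\varphi_i$ from $X_i$ to $X_L$ that fixes $Z$ pointwise and maps every set $U_j$ onto itself.
\end{claim}

\begin{subproof}
Let $\gamma_j=1$ if $i\le j<L$, and $\gamma_j=0$ otherwise. Map $p_{j,x}$ to $p_{j,x+\gamma_j}$. Map the switch and the connector indexed by $(j,x,y)$ to those indexed by $(j,x+\gamma_{j-1},y+\gamma_j)$. The vertices $p_{0,0}$ and $p_{L,1}$ are fixed because $\gamma_0=\gamma_L=0$. For $i=L$, the map is the identity. For $i<L$, we have $\gamma_{j-1}\ne\gamma_j$ exactly when $j\in\{i,L\}$, so the states of the switches are preserved.
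\end{subproof}

Take $g\ge1$ copies of $X_0$ sharing only $Z$. Provided that the result has at most $n$ vertices, extend it to an $n$-vertex graph $G$ by adding vertices with neighborhood $\{z_1,\ldots,z_d\}$. Define $H$ in the same way from $X_L$, on the same vertex set. By Claims~\ref{cl:rigid} and \ref{cl:flexible} and Lemma~\ref{lem:basic}, the graph $G$ is rigid and $\df(H)\ge g$.

\begin{claim}\label{cl:deck}
$G\approx_\ell H$.
\end{claim}

\begin{subproof}
For $I=(i_1,\ldots,i_g)\in\{1,\ldots,L\}^g$, let $H_I$ be obtained from $G$ by replacing the $k$-th copy of $X_0$ with $X_{i_k}$, for every $k$. The maps of Claim~\ref{cl:move} combine to an isomorphism $\varphi_I$ from $H_I$ to $H$ that preserves every set $U_j$ in every copy.

Let $D$ be a set of at most $\ell$ vertices. Since $\ell<L$, it misses one of the sets $U_1,\ldots,U_L$ in each copy. Let $i_k$ be the least index of such a set in the $k$-th copy, and put $I=I(D)=(i_1,\ldots,i_g)$.

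The graphs $G\setminus D$ and $H_I\setminus D$ differ only in the states of the switches whose interiors make up the selected sets $U_{i_k}$. These interiors are intact. Take their pairs as cells, and let all other vertices be singleton cells. Every singleton is adjacent to both vertices of a pair or to neither, and it has the same neighbors in both graphs. In either state of a switch, two of its pairs are joined by a perfect matching if the corresponding vertices of $C$ are adjacent, and by no edge otherwise. There are no edges between different interiors. The partition is therefore equitable in both graphs, with the same parameters, and
$$
\cor(G\setminus D)=\cor(H_I\setminus D)=\cor(H\setminus\varphi_I(D)).
$$

Since $\varphi_I$ preserves all the sets $U_j$, it permutes the sets $D$ of any given size that satisfy $I(D)=I$. Hence $D\mapsto\varphi_{I(D)}(D)$ is a size-preserving permutation of the sets of at most $\ell$ vertices.
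\end{subproof}

It remains to choose $g$. The number in \eqref{eq:size} is at most $\kappa\ell$, where $\kappa=h+d+16c+22$. Set $\varepsilon=1/(2\kappa)$ and $g=\lfloor n/(\kappa\ell)\rfloor$. If $\ell\le\varepsilon n$, then $g\ge\varepsilon n/\ell\ge1$. This completes the proof of Part~1.

\subsection*{Part 2}

Circuits are connected, so the rank is additive over vertex-disjoint unions. Taking $j$ disjoint copies of a graph $F$, we get $j\rk(F)\le\rk(K_{j|V(F)|})=dj\,|V(F)|+O(1)$ by Lemma~\ref{lem:basic}. Thus, in every matroidal family,
\begin{equation}\label{eq:upper}
\rk(F)\le d\,|V(F)|.
\end{equation}
Under the assumption of Part 2, it follows that an edge set is independent if and only if it has at most $d|W|$ edges inside every vertex set $W$. By Hall's theorem, this means that its edges can be assigned to their endpoints so that no vertex receives more than $d$ of them. The defect form of Hall's theorem now gives
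$$
\rk(G)=|E(G)|-\mu(G),\quad\text{where}\quad\mu(G)=\max_{W\subseteq V(G)}\bigl(e(W)-d|W|\bigr).
$$
By Lemma~\ref{lem:average}, the maximum is attained on a union of color classes. Hence $\mu(G)$ and $\rk(G)$ are determined by $\cor(G)$. If $G$ has $n\ge3$ vertices, then
$$
|E(G)|=\frac1{n-2}\sum_v|E(G\setminus v)|\quad\text{and}\quad
\mu(G)=\max\Bigl\{|E(G)|-dn,\ \max_v\mu(G\setminus v)\Bigr\}.
$$
Both numbers are thus determined by $\dcor(G)$. The proof of Theorem~\ref{thm:main} is complete.

\begin{proof}[Proof of Theorem~\ref{thm:two}]
Consider the family of minimal graphs that cannot be split into two forests. They all have minimum degree at least 3, and $K_5$ minus an edge is one of them. With this circuit, the construction of Part 1 applies with $d=2$, $h=4$, and $c=5$. Take $g=1$. The number in \eqref{eq:size} equals $50\ell+58$.
\end{proof}

For generic rigidity in the plane, the circuit $K_4$ similarly gives examples for all $n\ge42\ell+49$.

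\begin{proof}[Proof of Corollary~\ref{cor:only}]
The family of cycles is covered by Theorem~\ref{thm:akv}. Let $\M$ be any family whose rigid graphs are connected. By Lemma~\ref{lem:basic} and \eqref{eq:upper}, there is an integer $q\ge0$ such that $\rk(K_n)=dn-q$ for all large $n$. If $q=0$, then the disjoint union of two large cliques is rigid. Therefore $q\ge1$, and in particular $d\ge1$.

It follows that a $2d$-regular graph with sufficiently many vertices is dependent. Any circuit $C$ in it has at most $d\,|V(C)|$ edges. If $d\ge2$, then Part 1 of Theorem~\ref{thm:main} applies.

Let $d=1$. Every cycle lies in a large connected graph with equally many vertices and edges. This graph contains a circuit. The circuit has minimum degree at least 2 and so is the given cycle. Thus all cycles are circuits. Since every circuit contains a cycle, there are no others.
\end{proof}

\section{Proofs of Theorems \ref{thm:gap} and \ref{thm:wl}}

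The theorem of Nash-Williams and Tutte \cite{NW,Tutte61} states that a multigraph has $\tau\ge t$ if and only if every partition of its vertices into $p$ classes is crossed by at least $t(p-1)$ edges. In particular, $2t$-edge-connectedness implies $\tau\ge t$. We set $\tau=\infty$ for a single vertex. Contracting a set of vertices never decreases $\tau$. If the set induces a subgraph with $\tau\ge t$, then its contraction does not affect whether $\tau\ge t$.

\begin{proof}[Proof of Theorem~\ref{thm:gap}]
Let $m=2t$ and $q=2m+2$. We define two graphs on $\mathbb{Z}_m\times\{1,\ldots,q\}$. The graph $A^0$ is the union of the $m$ cliques on the \emph{layers} $\{j\}\times\{1,\ldots,q\}$. The graph $A^1$ arises from $A^0$ by replacing, for all $j\in\mathbb{Z}_m$ and $1\le u\le m$, the edge between $(j,u)$ and $(j,u+m)$ with an edge between $(j,u)$ and $(j+1,u+m)$. The \emph{fibers} $\mathbb{Z}_m\times\{u\}$ form an equitable partition of both graphs, with the same parameters. We call the vertices $(j,1)$ \emph{ports}.

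Each layer of $A^1$ induces $K_q$ minus a matching, which is $2m$-edge-connected. Consecutive layers are joined by at least $m$ edges. Hence $\tau(A^1)\ge m$. Each component of $A^0$ also has $\tau\ge m$.

For $\alpha,\beta\in\{0,1\}$, the graph $B(\alpha,\beta)$ consists of a \emph{first part} $A^\alpha$, a disjoint \emph{second part} $A^\beta$, and a vertex $w$. Every port of the first part is joined to $w$ and to all ports of the second part. Let $G$ consist of $B(0,1)$ and $B(1,0)$ glued at $w$, and let $H$ consist of $B(0,0)$ and $B(1,1)$ glued at $w$.

Delete at most one vertex from such a graph. The fibers of the intact parts and the remaining singletons form an equitable partition. Its parameters do not depend on whether an intact part is $A^0$ or $A^1$. Each of $G$ and $H$ has exactly one first part and one second part of each type. Matching the vertices accordingly shows that $G\approx_1H$.

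In $B(\alpha,\beta)$, contract every connected component of each part. If $(\alpha,\beta)\ne(0,0)$, then one part becomes a single vertex, joined by at least $m$ edges to every vertex of the other part. We may therefore contract the two parts together, which leaves $m$ parallel edges to $w$. Thus $\tau(B(\alpha,\beta))\ge m$, and so $\tau(G)\ge m$. In both $G$ and $H$, the $m$ edges from $w$ to one of the first parts form a cut. Hence $\tau(G)$ and the edge connectivity of $G$ are both equal to $m$.

Contracting the layers of $B(0,0)$ gives $K_{m,m+1}$. This graph and the layers are $m$-edge-connected, and hence so is $B(0,0)$. It follows that $H$ has edge connectivity $m$ and $\tau(H)\ge t$. Finally, $H$ contracts to $K_{m,m+1}$, so
$$
\tau(H)\le\left\lfloor\frac{m(m+1)}{2m}\right\rfloor=t.\qedhere
$$
\end{proof}

We apply the Weisfeiler-Leman algorithm to multigraphs by treating edge multiplicities as initial colors of pairs. Its stable coloring is a coherent configuration, and we need two standard consequences; see \cite{CP}, in particular Section 3.1 on quotients. Suppose that $\wl(G)=\wl(H)$.
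\begin{enumerate}[(i)]
\item
For a vertex $u$ of either graph, the partition $\mathcal{P}_u$ of the vertices $v$ by the color of $(u,v)$ is equitable and has $\{u\}$ as a cell. Its parameters are determined by the color of $(u,u)$, which in turn is determined by the color of any pair $(u,v)$.
\item
If the same set of colors defines equivalence relations on $V(G)$ and on $V(H)$, then contracting their classes yields multigraphs with equal invariants $\wl$.
\end{enumerate}
For (ii), the quotient configurations are coherent and have the same intersection numbers. The edge multiplicities agree because they are entries of the matrix $RAR$ in the coherent algebra, where $R$ is the matrix of the relation and $A$ is the adjacency matrix.

The next proof follows the classical principal partition of a graph; see, e.g.,~\cite{CGHL}.

\begin{proof}[Proof of Theorem~\ref{thm:wl}]
Fix $t\ge1$, and let $G$ and $H$ be $n$-vertex multigraphs with $\wl(G)=\wl(H)$. We show by induction on $n$ that $\tau(G)\ge t$ if and only if $\tau(H)\ge t$. The case $n=1$ is trivial, so let $n\ge2$.

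For a real $x$ and a nonempty vertex set $W$, put $f_x(W)=e(W)-x(|W|-1)$. Apply Lemma~\ref{lem:average} to $\mathcal{P}_u$, where $u\in W$. All the sets $W_\theta$ contain $u$, and
\begin{equation}\label{eq:avg}
f_x(W)\le\int_0^1f_x(W_\theta)\,d\theta.
\end{equation}
By (i), the maximum of $f_x$ over the sets containing $u$ is therefore determined by the color of $(u,u)$. The number
$$
\rho=\max_{|W|\ge2}\frac{e(W)}{|W|-1}
$$
is the least $x$ for which all these maxima are zero, so it is the same for $G$ and $H$. If $\rho<t$, then both multigraphs have fewer than $t(n-1)$ edges, and we are done.

Let $\rho\ge t$, and call $W$ \emph{tight} if $f_\rho(W)=0$. Singletons are tight. Since $f_\rho\le0$ and $e$ is supermodular, the union of two intersecting tight sets is tight. The maximal tight sets thus partition the vertex set, and not all of them are singletons.

Let $W$ be the maximal tight set containing $u$, and let $W_0$ be the union of the cells of $\mathcal{P}_u$ that meet $W$. We have $W_\theta=W_0$ for all small $\theta$, so \eqref{eq:avg} shows that $W_0$ is tight. Hence $W=W_0$, and $W$ is the largest tight union of cells that contains $u$. By (i), the color of $(u,v)$ decides whether $u$ and $v$ lie in the same maximal tight set, in the same way in $G$ and $H$.

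A partition of a tight set $W$ into $p$ classes is crossed by at least
$$
\rho(|W|-1)-\rho(|W|-p)\ge t(p-1)
$$
edges. So every tight set induces a subgraph with $\tau\ge t$, and contracting the maximal tight sets does not affect whether $\tau\ge t$. By (ii), the induction hypothesis applies to the contracted multigraphs.
\end{proof}

\begin{thebibliography}{99}

\bibitem{AKV}
V.~Arvind, J.~Köbler, and O.~Verbitsky.
On the expressibility of the reconstructional color refinement.
arXiv:2406.09351, 2024.

\bibitem{CFI}
J.-Y. Cai, M.~Fürer, and N.~Immerman.
An optimal lower bound on the number of variables for graph identification.
\emph{Combinatorica}, 12:389--410, 1992.

\bibitem{CGHL}
P.~A. Catlin, J.~W. Grossman, A.~M. Hobbs, and H.-J. Lai.
Fractional arboricity, strength, and principal partitions in graphs and matroids.
\emph{Discrete Appl. Math.}, 40:285--302, 1992.

\bibitem{CP}
G.~Chen and I.~Ponomarenko.
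\emph{Coherent Configurations}.
Central China Normal University Press, 2019.

\bibitem{CMR}
L.~Cotta, C.~Morris, and B.~Ribeiro.
Reconstruction for powerful graph representations.
In \emph{NeurIPS}, 2021.

\bibitem{Gar}
D.~Garamvölgyi.
Rigidity and reconstruction in matroids of highly connected graphs.
arXiv:2410.23431, 2024.

\bibitem{GKMS}
M.~Grohe, K.~Kersting, M.~Mladenov, and E.~Selman.
Dimension reduction via colour refinement.
In \emph{ESA}, 2014.

\bibitem{Kalai}
G.~Kalai.
Symmetric matroids.
\emph{J. Combin. Theory Ser. B}, 50:54--64, 1990.

\bibitem{Morris}
C.~Morris, M.~Ritzert, M.~Fey, W.~L. Hamilton, J.~E. Lenssen, G.~Rattan, and M.~Grohe.
Weisfeiler and Leman go neural: Higher-order graph neural networks.
In \emph{AAAI}, 2019.

\bibitem{NW}
C.~St. J.~A. Nash-Williams.
Edge-disjoint spanning trees of finite graphs.
\emph{J. London Math. Soc.}, 36:445--450, 1961.

\bibitem{Qian}
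C.~Qian, G.~Rattan, F.~Geerts, C.~Morris, and M.~Niepert.
Ordered subgraph aggregation networks.
In \emph{NeurIPS}, 2022.

\bibitem{RS}
G.~Rattan and T.~Seppelt.
Weisfeiler-Leman and graph spectra.
In \emph{SODA}, 2023.

\bibitem{Schmidt}
R.~Schmidt.
On the existence of uncountably many matroidal families.
\emph{Discrete Math.}, 27:93--97, 1979.

\bibitem{SP}
J.~M.~S. Simões-Pereira.
Matroidal families of graphs.
In N.~White, editor, \emph{Matroid Applications}, Chapter 4. Cambridge University Press, 1992.

\bibitem{Tutte61}
W.~T. Tutte.
On the problem of decomposing a graph into $n$ connected factors.
\emph{J. London Math. Soc.}, 36:221--230, 1961.

\bibitem{Tutte79}
W.~T. Tutte.
All the king's horses. A guide to reconstruction.
In \emph{Graph Theory and Related Topics}, pages 15--33. Academic Press, 1979.

\bibitem{ZFDHW}
B.~Zhang, G.~Feng, Y.~Du, D.~He, and L.~Wang.
A complete expressiveness hierarchy for subgraph GNNs via subgraph Weisfeiler-Lehman tests.
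In \emph{ICML}, 2023.

\bibitem{ZLWH}
B.~Zhang, S.~Luo, L.~Wang, and D.~He.
Rethinking the expressive power of GNNs via graph biconnectivity.
In \emph{ICLR}, 2023. arXiv:2301.09505.

\end{thebibliography}

\end{document}
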